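\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dip}{\mathbf{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\osc}{\operatorname{osc}}

\title{node2vec on the triangular lattice with sparse defects:\\
recurrence, transience \& the $r/\log r$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

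\begin{abstract}
The node2vec random walk is a second-order Markov chain that gives weights $\alpha$, $\beta$ and $\gamma$ to backtracking steps, steps within a triangle and all other steps. Avena, Bet, Schroeder and Stegehuis showed that it is recurrent on the triangular lattice. For positive weights with $\beta\neq\gamma$, we determine up to a constant factor how many edges must be deleted for this to fail. If at most $c\,r/\log r$ edges are missing within distance $r$ of the origin for all large $r$, the walk is null recurrent, however these edges are arranged. A suitable set of at most $C\,r/\log r$ missing edges makes it transient, although the simple random walk is recurrent on every subgraph of the lattice. The corresponding threshold for positive recurrence has order $r$. The constants and the examples depend on the weights. The recurrence proof needs no balance condition and allows arbitrary nearest-neighbor transition rules at the defects. It combines the occupation density and its stream function into an almost holomorphic map into a half-plane, to which a discrete form of Painlev\'e's removability theorem applies.
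\end{abstract}

\section{Introduction: planar walks, missing edges and local triangles}

The recurrence of the simple random walk (SRW) on a planar lattice is robust in one sense and fragile in another. By Rayleigh's monotonicity principle it survives the deletion of any set of edges~\cite{LP}. Yet an outward drift of order $1/(r\log r)$ at distance $r$ from the origin can destroy it~\cite{MPW}. For a walk whose rule depends on the local structure of the graph, deleting edges may itself create a drift. One can then ask how much damage the lattice tolerates.

We study this question for the \emph{node2vec random walk}, introduced by Grover and Leskovec~\cite{GL} for network embedding. The walk remembers its previous position and gives a separate weight to steps that close a triangle with it. Its behavior on finite graphs was studied in~\cite{MM,SS}. Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} showed that on regular graphs it satisfies a \emph{directed detailed balance} condition. Building on Hermon's work on non-backtracking walks~\cite{Her}, they used this condition to compare it with the SRW, and concluded that it is recurrent on the triangular lattice~\cite[Corollary~3.11]{ABSS}. When triangle steps and forward steps have different weights, one missing edge already destroys directed detailed balance (Example~\ref{ex:one}).

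The closest work on other walks also relies on structure that is absent here. Sz\'asz and Telcs~\cite{ST}, and later Paulin and Sz\'asz~\cite{PS}, proved that finitely many impurities do not change the scaling limit of a planar random walk. Lenci~\cite{Len} proved recurrence for planar second-order walks in stationary ergodic, elliptic, doubly stochastic environments, and in some special inhomogeneous ones. We allow an infinite set of defects in arbitrary position. The invariant measure is then unknown, and nearby defects can cooperate to make it vary exponentially. To our knowledge, no recurrence criterion based only on the growth of such a set was known, even for perturbations of the SRW.

\paragraph{Contributions and outline}
Section~\ref{sec:model} defines the model, always with positive weights, and the two representations that we use. Section~\ref{sec:results} states the results. Theorem~\ref{thm:main} shows that, when the triangle and forward weights differ, the number of missing edges within distance $r$ that is needed for transience has order exactly $r/\log r$. Theorem~\ref{thm:positive} shows that the order is $r$ for positive recurrence. Both lower bounds follow from Theorem~\ref{thm:general}, which permits any transition rule at the defects. Section~\ref{sec:examples} presents the building blocks of our constructions and the positive recurrent example. The lower bounds are proved in Section~\ref{sec:rec}, and the transient graph is built in Section~\ref{sec:trans}.

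\section{The model and its two representations}\label{sec:model}

Let $\omega=e^{i\pi/3}$ and $U=\{1,\omega,\dots,\omega^5\}$. The triangular lattice $\T$ has node set $\mathbb Z+\omega\mathbb Z\subset\mathbb C$, with $x\sim y$ if $y-x\in U$. We write $B(z,r)$ for the set of nodes $x$ with $|x-z|\le r$. For an infinite connected subgraph $G$ of $\T$, let
\[
N_G(r)=\#\{\text{edges of $\T$ that are not in $G$ and have an endpoint in }B(0,r)\}.
\]
Throughout, $\alpha,\beta,\gamma>0$ are fixed. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on these weights. They may change from line to line.

\begin{definition}[node2vec random walk]
Let $x$ and $z$ be neighbors of $y$ in $G$. Set $\lambda(x,y,z)=\alpha$ if $z=x$, $\lambda(x,y,z)=\beta$ if $z$ is adjacent to $x$ in $G$, and $\lambda(x,y,z)=\gamma$ otherwise. After a step from $x$ to $y$, the \emph{node2vec random walk} on $G$ steps to $z$ with probability proportional to $\lambda(x,y,z)$.
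\end{definition}

\paragraph{Edge Markovian representation}
Let $d_y$ be the degree of $y$ and $t_{xy}$ the number of triangles of $G$ containing $\{x,y\}$. The directed edges traversed by the walk form a Markov chain with kernel
\begin{equation}\label{eq:P}
P\big((x,y),(y,z)\big)=\frac{\lambda(x,y,z)}{Z(x,y)},\qquad
Z(x,y)=\alpha+t_{xy}\beta+(d_y-1-t_{xy})\gamma .
\end{equation}
This chain is irreducible, and the terms transient, null recurrent and positive recurrent refer to it. We say that a directed edge is \emph{at} $y$ if it starts or ends at $y$. Any directed edge at $y$ leads to any other one in at most three steps, each of probability at least $c$. Hence every invariant measure $\nu$ satisfies
\begin{equation}\label{eq:local}
\nu(e)\le C\nu(e')\qquad\text{if $e,e'$ are directed edges of $G$ at the same node.}
\end{equation}

On the full lattice, a step in direction $a\in U$ is followed by a step in direction $b$ with a probability $S(a,b)$. It is proportional to $\alpha$ for $b=-a$, to $\beta$ for $b=a\omega^{\pm2}$ and to $\gamma$ otherwise. The matrix $S$ is positive and symmetric, and
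\begin{equation}\label{eq:theta}
\sum_{b\in U}S(a,b)\,b=\theta a,\qquad
\theta=\frac{2\gamma-\alpha-\beta}{\alpha+2\beta+3\gamma}\in(-1,1).
\end{equation}

\begin{definition}[Perturbed walk]
Let $K$ be a set of nodes. A \emph{$K$-perturbed walk} is an irreducible Markov chain on a set of directed edges of $\T$ that moves from $(x,y)$ only to edges of the form $(y,z)$, and that has the following property. For every $x\notin K$, all twelve directed edges at $x$ are states, and the chain moves from $(x-a,x)$ to $(x,x+b)$ with probability $S(a,b)$.
\end{definition}

The node2vec walk on $G$ is $K$-perturbed, where $K$ consists of the corners of those faces of $\T$ that have a side missing from $G$. For this set,
\begin{equation}\label{eq:KN}
|K\cap B(0,r)|\le 4N_G(r+1).
\end{equation}

We use one known criterion for transience. It combines \cite[Lemma~5.1]{GL}, also stated in \cite[Theorem~4.12]{Her}, with the flow criterion \cite[Theorem~2.11]{LP}.

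\begin{lemma}[Gaudilli\`ere and Landim]\label{lem:GL}
Let $P$ be an irreducible Markov kernel on a countable set, with a positive invariant measure $\nu$. If the network with conductances $\nu(e)P(e,e')+\nu(e')P(e',e)$ carries a unit flow of finite energy from some state to infinity, then $P$ is transient.
\end{lemma}

\paragraph{Complex representation}
A \emph{flux pair} $(s,j)$ consists of a symmetric function $s\ge0$ and an antisymmetric real function $j$ on the directed edges of $\T$, such that $\sum_{y\sim x}j(x,y)=0$ for every $x$. An invariant measure $\nu$ of a perturbed walk, extended by zero, gives the flux pair
\begin{equation}\label{eq:sj}
s(x,y)=\nu(x,y)+\nu(y,x),\qquad j(x,y)=\nu(x,y)-\nu(y,x).
\end{equation}
Since $j$ is divergence free, it has a \emph{stream function} $f\mapsto\psi_f$ on the faces of $\T$, unique up to an additive constant. This means that $j(x,y)$ is the value on the face to the left of $(x,y)$ minus the value on the face to its right. With $\kappa=(1+\theta)/(1-\theta)>0$, set
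\[
\rho(x)=\frac16\sum_{y\sim x}s(x,y),\qquad
\psi(x)=\frac16\sum_{f\ni x}\psi_f,\qquad
H=\frac{\kappa}{2}\,\rho-\frac{i}{\sqrt3}\,\psi .
\]
Thus $H$ takes values in the closed right half-plane. We also define the \emph{residual} $R$ and the \emph{fluctuation} $Q$ by
\[
R(x)=\sum_{a\in U}a\,\big(\kappa s+j\big)(x,x+a),\qquad
Q(x)=\max_{y\sim x}\big(|s(x,y)-\rho(x)|+|j(x,y)|\big).
\]
For $f\ni x$ and $y\sim x$, the definitions give
\begin{equation}\label{eq:basic}
\begin{gathered}
|\psi_f-\psi(x)|\le3Q(x),\qquad |\rho(x)-\rho(y)|\le Q(x)+Q(y),\\
|H(x)-H(y)|\le C\big(Q(x)+Q(y)\big).
\end{gathered}
\end{equation}
Suppose that $s,j$ are given by \eqref{eq:sj}, and that $\nu$ obeys the lattice rule at $x$:
\begin{equation}\label{eq:rule}
\nu(x,x+b)=\sum_{a\in U}\nu(x-a,x)S(a,b)\qquad\text{for all }b\in U.
\end{equation}
Then $\sum_a a\,\nu(x,x+a)=-\theta\sum_a a\,\nu(x+a,x)$ by \eqref{eq:theta}. Since $\kappa-1=\theta(\kappa+1)$, this says that $R(x)=0$. We will see that $R(x)=0$ is a discrete Cauchy--Riemann equation for $H$.

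\section{Main results}\label{sec:results}

Our first result measures how far the recurrence of node2vec on $\T$ extends.

\begin{theorem}[Threshold for transience]\label{thm:main}
Let $\alpha,\beta,\gamma>0$. There are constants $c_1,C_1>0$, depending only on these weights, with the following properties.
\begin{enumerate}
\item[$(i)$] If $G$ is an infinite connected subgraph of $\T$ and $N_G(r)\le c_1r/\log r$ for all large $r$, then the node2vec walk on $G$ is null recurrent.
\item[$(ii)$] If $\beta\ne\gamma$, then $\T$ has a connected spanning subgraph $G$, with $N_G(r)\le C_1r/\log r$ for all $r\ge2$, on which the node2vec walk is transient.
\end{enumerate}
\end{theorem}

Confining the walk costs a factor $\log r$ more than making it escape.

\begin{theorem}[Threshold for positive recurrence]\label{thm:positive}
Let $\alpha,\beta,\gamma>0$. There are constants $c_2,C_2>0$, depending only on these weights, with the following properties.
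\begin{enumerate}
\item[$(i)$] If $G$ is an infinite connected subgraph of $\T$ and $N_G(r)\le c_2r$ for all large $r$, then the node2vec walk on $G$ is not positive recurrent.
\item[$(ii)$] If $\beta\ne\gamma$, then $\T$ has an infinite connected subgraph $G$, with $N_G(r)\le C_2r$ for all $r\ge1$, on which the node2vec walk is positive recurrent.
\end{enumerate}
\end{theorem}

By \eqref{eq:KN}, part $(i)$ of both theorems follows from the next statement, in which the rule at the defects is unrestricted.

\begin{theorem}[Arbitrary sparse perturbations]\label{thm:general}
Let $\alpha,\beta,\gamma>0$. There is $c_*>0$, depending only on these weights, such that the following hold for every $K$-perturbed walk.
\begin{enumerate}
\item[$(i)$] If $|K\cap B(0,r)|\le c_*r/\log r$ for all large $r$, the walk is recurrent.
\item[$(ii)$] If $|K\cap B(0,r)|\le c_*r$ for all large $r$, the walk is not positive recurrent.
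\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
Theorem~\ref{thm:general} needs no lower bound on the transition probabilities at $K$. With $\alpha=\beta=\gamma$, it applies to every irreducible nearest-neighbor Markov chain on $\T$ that agrees with the SRW outside a sufficiently sparse set: take for $K$ that set together with its neighbors. We do not treat $\alpha=0$, and we do not identify the optimal constants. The graphs in Theorems~\ref{thm:main}$(ii)$ and~\ref{thm:positive}$(ii)$ depend on the weights.
\end{remark}

The proof of Theorem~\ref{thm:general} rests on one observation. We have no bound on the size of $H$ near the defects, but $\re H\ge0$ everywhere. A M\"obius transformation therefore turns $H$ into a \emph{bounded} function, which is almost holomorphic away from $K$. Painlev\'e's argument, see~\cite{Gar}, bounds the influence of a singular set on a bounded holomorphic function by the length of that set. Here it shows that a small number $N$ of defects at distance about $r$ changes the typical value of $\rho$ by a factor $1+O(N/r)$. Pairing a solution of a planar elliptic equation with a stream function is a classical idea in the continuum, see~\cite{Vek,KSW}. To control the lattice errors we adapt Moser's logarithmic energy estimate~\cite{Mos}.

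For Theorem~\ref{thm:main}$(ii)$ we build a finite defect that acts as a pump, and show that the effects of many well-separated pumps add up.

\section{Discussion and examples}\label{sec:examples}

We call positive weights $\sigma$ on undirected edges \emph{balanced at $y$} if $\sigma(xy)/Z(x,y)$ is the same for all neighbors $x$ of $y$. Equivalently,
\begin{equation}\label{eq:EDB}
\sigma(xy)P\big((x,y),(y,z)\big)=\sigma(yz)P\big((z,y),(y,x)\big)
\end{equation}
for all neighbors $x,z$ of $y$. For $\alpha>0$, balance at every node is the edge directed detailed balance of~\cite[Definition~3.5 and Lemma~3.8]{ABSS}. Summing \eqref{eq:EDB} over $x$ shows that $\nu(x,y)=\sigma(xy)$ is then invariant. Any weights are balanced at a leaf. At a node of degree two, balance means that its two edges have equal weight.

\begin{example}[One missing edge]\label{ex:one}
Delete the edge $\{0,1\}$ from $\T$. Balance at $\omega$ and $\omega^2$ forces the ratio of the weights of $\{0,\omega\}$ and $\{0,\omega^2\}$ to be $(\alpha+\beta+4\gamma)/(\alpha+2\beta+3\gamma)$. Balance at $0$ forces it to be $(\alpha+\beta+3\gamma)/(\alpha+2\beta+2\gamma)$. These values agree only if $\beta=\gamma$.
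\end{example}

\begin{example}[Ratchet]\label{ex:ratchet}
Consider a path along the real axis that passes through $v$ and $v+1$. A \emph{ratchet at $v$} consists of three extra edges: $\{v,v+\omega\}$ and $\{v+1,v+\omega\}$, which create a triangle, and the pendant edge $\{v+1,v+1+\bar\omega\}$. The nodes $v$ and $v+1$ now have degrees three and four. Give weight $1$ to the edges of the triangle, weight $(\alpha+2\gamma)/(\alpha+\beta+\gamma)$ to the path on its left, and weight $(\alpha+3\gamma)/(\alpha+\beta+2\gamma)$ to the path on its right and to the pendant edge. By \eqref{eq:P} these weights are balanced. Passing the ratchet from left to right multiplies the weight by
\[
\tau=1+\frac{\gamma(\beta-\gamma)}{(\alpha+2\gamma)(\alpha+\beta+2\gamma)} .
\]
Thus $\tau\ne1$ whenever $\beta\neq\gamma$. The \emph{reversed} ratchet has the pendant edge $\{v,v+\bar\omega\}$ instead, and its factor is $1/\tau$.
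\end{example}

\begin{remark}
A half-line with a suitably oriented ratchet at every positive even integer has balanced weights that grow geometrically. By Lemma~\ref{lem:GL}, node2vec is transient on it, whereas the SRW is recurrent. The comparison in \cite[Theorem~3.10]{ABSS} therefore requires a bound on the balanced measure. On regular graphs that measure is bounded above and below, so the example does not affect them. Our proofs do not use the comparison.
\end{remark}

\begin{example}[A balanced hole]\label{ex:hole}
Fix an integer $\ell\ge0$, and let $\Gamma_n$ be the set of nodes at graph distance $n$ in $\T$ from $\{0,1,\dots,\ell\}$. For $n\ge1$ this is a hexagonal cycle, with two horizontal sides of length $\ell+n$ and four sides of length $n$. Let $n\ge2$ and orient $\Gamma_n$ counterclockwise. If $x\in\Gamma_n$ is not a corner and lies on a side of direction $a$, we call $\{x,x+a\omega\}$ a \emph{spoke}. The spokes from one side reach every node of the parallel side of $\Gamma_{n-1}$ except its first corner. Hence they match the non-corner nodes of $\Gamma_n$ bijectively with $\Gamma_{n-1}$.

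Delete all edges between $\Gamma_n$ and $\Gamma_{n-1}$ except the spokes. Every node of $\Gamma_n$ then has degree five. A spoke lies in no triangle, an edge of $\Gamma_n$ lies in one, and an edge further out lies in two. Put
\[
\sigma_{d,t}=\frac{\alpha+t\beta+(d-1-t)\gamma}{\alpha+2\beta+(d-3)\gamma},
\]
and give these three kinds of edges the weights $\sigma_{5,0}$, $\sigma_{5,1}$ and $\sigma_{5,2}=1$. These weights are balanced on and outside $\Gamma_n$, whichever edges are deleted further in.
\end{example}

\begin{example}[Concentric walls, and the proof of Theorem~\ref{thm:positive}$(ii)$]
Let $\beta\neq\gamma$ and $\ell=0$. Choose a positive integer $m$ and a sign such that $\xi=\tau^{\pm m}\sigma_{4,0}/\sigma_{5,0}\le1/8$, and let $w=2m+4$. For every $n=2^k\ge w+3$, delete all edges that have an endpoint strictly between $\Gamma_n$ and $\Gamma_{n+w}$. Then restore
\begin{itemize}
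\item the spokes of $\Gamma_{n+w}$, and the six edges $\{na,(n+1)a\}$ with $a\in U$;
\item the path $n+1,\dots,n+w-1$, with ratchets at $n+2,n+4,\dots,n+2m$, oriented according to the chosen sign.
\end{itemize}
Discard the isolated nodes. The resulting graph $G$ is connected, and $N_G(r)\le Cr$.

All nodes of $\Gamma_n$ have degree four, and all nodes of $\Gamma_{n+w}$ have degree five. On each region bounded by these walls, use the weights of Example~\ref{ex:hole} at the inner boundary. Use $\sigma_{4,1}$ on the outer boundary, $\sigma_{4,0}$ on the six edges leaving it, and $1$ elsewhere. These weights are balanced in that region. After multiplying them by $\xi^k$ in the $k$th region, they extend through the ratchets to weights that are balanced everywhere. The resulting invariant measure has total mass at most $C\sum_k4^k\xi^k<\infty$. Hence the walk is positive recurrent. \qed
\end{example}

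A wall that surrounds the origin at distance $r$ costs order $r$ edges. To reach the order $r/\log r$, we will instead place a ratchet inside a bounded hole, where it drives a stationary current.

\section{Proof of recurrence under sparse perturbations}\label{sec:rec}

For a complex function $w$ on the nodes, write
\[
\D w(x)=\sum_{a\in U}a\,w(x+a),\qquad |\nabla w|(x)=\max_{y\sim x}|w(y)-w(x)| .
\]
The operator $\D$ annihilates constants and is a discrete version of $6\bar\partial$. If $w$ has finite support, then $\sum_x w\,\D u=-\sum_x u\,\D w$ for every $u$. The first three results of this section hold for every flux pair.

\begin{lemma}[Weak Cauchy--Riemann equation]\label{lem:linear}
For every finitely supported $w$,
\[
\sum_x w\,\D H=\sum_x wR+O\Big(\sum_x Q\,|\nabla w|\Big).
\]
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to the stated error. By the symmetry of $s$,
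\[
\sum_{x,a}w(x)\,a\,s(x,x+a)=-\frac12\sum_{x,a}a\,s(x,x+a)\big(w(x+a)-w(x)\big)\approx-\frac12\sum_x\rho\,\D w .
\]
Let $\zeta_f$ be the center of the face $f$. In $\sum_a a\,j(x,x+a)$, the value $\psi_f$ on the face $f=\{x,x+a,x+a\omega\}$ has coefficient $a-a\omega=i\sqrt3\,(x-\zeta_f)$. Set $w_f=\sum_{y\in f}(y-\zeta_f)w(y)$, so that $|w_f|\le C|\nabla w|(x)$ for every $x\in f$. The centers of the two faces containing $\{x,x+a\}$ add up to $2x+a$, and therefore $\sum_{f\ni x}w_f=\D w(x)$. Using \eqref{eq:basic},
\[
\sum_{x,a}w(x)\,a\,j(x,x+a)=i\sqrt3\sum_f\psi_fw_f
=\frac{i}{\sqrt3}\sum_x\sum_{f\ni x}\psi_fw_f\approx\frac{i}{\sqrt3}\sum_x\psi\,\D w .
\]
Together, the two displays give $\sum wR\approx-\sum H\,\D w=\sum w\,\D H$.
\end{proof}

We measure the errors relative to the density. Let
\[
\eps_0(x)=\min\Big\{1,\ \frac{Q(x)^2}{\rho(x)^2}+\frac{|R(x)|}{\rho(x)}\Big\},\qquad
\eps(x)=\max_{y\in B(x,2)}\eps_0(y),
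\]
with $\eps_0(x)=1$ if $\rho(x)=0$. Let $\F$ be the class of continuous functions on the closed right half-plane that are holomorphic in its interior and bounded by $1$. It contains the M\"obius maps
\[
\Phi_h(h')=\frac{h'-h}{h'+\bar h}\qquad(\re h>0)
\]
and their powers. All estimates below are uniform over $\F$.

\begin{lemma}[Bounded functions of $H$]\label{lem:nonlinear}
Let $\Phi\in\F$ and $g=\Phi\circ H$. Then $|\nabla g|\le C\sqrt\eps$, and every finitely supported $\varphi$ satisfies
\[
\Big|\sum_x g\,\D\varphi\Big|\le C\sum_x\big(\eps\,|\varphi|+\sqrt\eps\,|\nabla\varphi|\big).
\]
\end{lemma}

\begin{proof}
Fix a small constant $\delta>0$, and call $x$ \emph{calm} if $\eps_0\le\delta$ on $B(x,1)$. If $x$ is calm and $y\sim x$, then \eqref{eq:basic} gives first $\rho(y)\le2\rho(x)$ and then
\[
|H(y)-H(x)|\le C\sqrt{\max\{\eps_0(x),\eps_0(y)\}}\;\rho(x)\le\tfrac12\re H(x),
\]
provided $\delta$ is small enough. In particular $\rho(y)\ge\rho(x)/2$. By Cauchy's estimates, $|\Phi'|\le C/\rho(x)$ and $|\Phi''|\le C/\rho(x)^2$ on the segment from $H(x)$ to $H(y)$.

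Let $v(x)=\Phi'(H(x))$ at calm nodes and $v(x)=0$ elsewhere. Then
\begin{equation}\label{eq:chain}
|\nabla g|\le C\sqrt\eps,\qquad \D g=v\,\D H+O(\eps),\qquad |vR|\le C\eps .
\end{equation}
At calm nodes this follows from Taylor's formula and the bounds above. At the other nodes it holds because $\eps>\delta$ and $|g|\le1$. Moreover, for all $x$ and all $y\in B(x,1)$,
\begin{equation}\label{eq:v}
Q(x)|v(y)|\le C\sqrt{\eps(x)},\qquad Q(x)|v(y)-v(x)|\le C\eps(x).
\end{equation}
For the first bound we may assume that $y$ is calm. Then $Q(x)\le\sqrt{\eps(x)}\rho(x)$ and $\rho(x)\le2\rho(y)$, which suffices. If both nodes are calm, the second bound follows from the estimate on $\Phi''$. Otherwise $\eps(x)>\delta$, and it follows from the first.

Take $w=v\varphi$. By \eqref{eq:v}, $Q|\nabla w|\le C(\eps|\varphi|+\sqrt\eps|\nabla\varphi|)$. Now \eqref{eq:chain} and Lemma~\ref{lem:linear} bound $\sum\varphi\,\D g=-\sum g\,\D\varphi$ as claimed.
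\end{proof}

We apply this lemma to smoothed Cauchy kernels. Fix a smooth nondecreasing function $\chi$ that vanishes on $[0,0.9]$ and equals $1$ on $[1,\infty)$. For a node $z$, and for $L$ larger than a suitable absolute constant $L_0$, set
\[
\varphi_{z,L}(x)=\frac{\chi(|x-z|/L)}{x-z},\qquad\text{so that}\qquad
\bar\partial\varphi_{z,L}(x)=\frac{\chi'(|x-z|/L)}{2L|x-z|}\ge0 .
\]
The last function has integral $\pi$ over the plane. Let $\mu_{z,L}$ be the probability measure on the nodes that is proportional to it. It is supported on $0.9L\le|x-z|\le L$, and we write $\mu_{z,L}(g)$ for the mean of $g$. The derivatives of $\varphi_{z,L}$ of order $n\le 2$ are $O((L+|x-z|)^{-n-1})$. Taylor's formula therefore gives $\D\varphi_{z,L}=6\bar\partial\varphi_{z,L}+O((L+|x-z|)^{-3})$. Since the area per node is $\sqrt3/2$, comparing a Riemann sum with the integral yields
\begin{equation}\label{eq:delta}
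\sum_x\big|\D\varphi_{z,L}(x)-c_0\,\mu_{z,L}(x)\big|\le \frac CL,\qquad c_0=4\sqrt3\,\pi .
\end{equation}

\begin{proposition}[Discrete Painlev\'e estimate]\label{prop:painleve}
Let $\Phi\in\F$ and $g=\Phi\circ H$. For all nodes $z,z'$ and all $L\ge L_0$,
\[
|\mu_{z,L}(g)-\mu_{z',L}(g)|\le\frac CL+C\sum_x\eps(x)W(x),\qquad
W(x)=\frac{L+|z-z'|}{(L+|x-z|)(L+|x-z'|)} .
\]
\end{proposition}

\begin{proof}
Let $\varphi=\varphi_{z,L}-\varphi_{z',L}$ and $r(x)=L+\min\{|x-z|,|x-z'|\}$. We have $|\varphi|\le CW$ and $|\nabla\varphi|\le CW/r$. If $r(x)\ge3L$, this holds because $\varphi(y)=(z-z')/((y-z)(y-z'))$ near $x$. Otherwise it holds because $W(x)\ge1/(9L)$. The triangle inequality also gives
\begin{equation}\label{eq:W}
W(x)\le\frac1{L+|x-z|}+\frac1{L+|x-z'|}\le\frac2{r(x)} .
\end{equation}
Hence $\sqrt\eps\,|\nabla\varphi|\le C(\eps W+r^{-3})$, and $\sum_x r(x)^{-3}\le C/L$.

Apply Lemma~\ref{lem:nonlinear} to $\varphi(x)(1-\chi(|x|/M))$ and let $M\to\infty$. Since $\varphi$ decays like $|x|^{-2}$, the terms containing a difference of the cutoff tend to zero. We get $|\sum g\,\D\varphi|\le C/L+C\sum\eps W$, and \eqref{eq:delta} completes the proof.
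\end{proof}

Next we show that each defect contributes only a bounded amount to the sum of $\eps$. Let $K^+$ consist of $K$ and its neighbors.

\begin{lemma}[Logarithmic energy estimate]\label{lem:energy}
Let $\nu\ge0$ be a function on the directed edges of $\T$. Suppose that, for every $x\notin K$, it is positive on the edges at $x$ and satisfies \eqref{eq:rule}. For $x\notin K^+$, let $q(x)$ be the difference between the largest and the smallest value of $\log\nu$ on the twelve edges at $x$. Then $q\le C$, and for all $z$ and $r\ge1$,
\[
\sum_{x\in B(z,r)\setminus K^+}q(x)^2\le C\big(1+|K\cap B(z,2r+2)|\big).
\]
\end{lemma}

\begin{proof}
For $x\notin K$, the incoming and the outgoing values of $\nu$ have the same sum $m(x)$, and each outgoing value is at least $c\,m(x)$. Thus $m(y)\ge c\,m(x)$ for neighbors $x,y\notin K$, which gives $q\le C$.

Let $x\notin K^+$. As $S$ is doubly stochastic, \eqref{eq:rule} expresses each outgoing value as an average of the incoming ones, with coefficients at least $c$. So the extreme values at $x$ are attained on incoming edges. Their ratio is bounded, and strict concavity of the logarithm gives
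\[
\log\nu(x,x+b)\ge\sum_aS(a,b)\log\nu(x-a,x)+c\,q(x)^2 .
\]
Sum this over $b$. For a finitely supported $\eta\ge0$ that vanishes on $K^+$, we obtain
\begin{align*}
c\sum_x\eta(x)^2q(x)^2
&\le\sum_x\eta(x)^2\sum_{y\sim x}\log\frac{\nu(x,y)}{\nu(y,x)}
=\sum_{\{x,y\}}\big(\eta(x)^2-\eta(y)^2\big)\log\frac{\nu(x,y)}{\nu(y,x)}\\
&\le\sum_{\{x,y\}}|\eta(x)-\eta(y)|\,\big(\eta(x)q(x)+\eta(y)q(y)\big).
\end{align*}
Here the sums run over the edges that meet the support of $\eta$, and $\eta q=0$ on $K^+$. By Cauchy--Schwarz, $\sum\eta^2q^2\le C\sum_{\{x,y\}}(\eta(x)-\eta(y))^2$. To finish, take a $1/r$-Lipschitz function with values in $[0,1]$ that equals $1$ on $B(z,r)$ and vanishes outside $B(z,2r)$, and let $\eta$ be this function reset to zero on $K^+$.
\end{proof}

Consider the flux pair of a positive invariant measure of a $K$-perturbed walk. Outside $K^+$ we have $R=0$ and $Q\le Cq\rho$, so $\eps_0\le Cq^2$. On $K^+$ we have $\eps_0\le1$. Lemma~\ref{lem:energy} with radius $r+2$ therefore gives
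\begin{equation}\label{eq:epssum}
\sum_{x\in B(z,r)}\eps(x)\le C\big(1+|K\cap B(z,8r)|\big)\qquad(r\ge1).
\end{equation}

\begin{lemma}[Slow variation of the density]\label{lem:slow}
Suppose that a flux pair satisfies $\sum_{x\in B(0,2^k)}\eps(x)\le b_k2^k$ for all large $k$, where $b_k\le1$ is nonincreasing. Then, for all large $k$, there is a set $T_k$ containing at least half of the nodes of the annulus $2^{k-1}<|x|\le2^k$, such that $\rho>0$ on $T_k$ and
\[
|\rho(z')-\rho(z)|\le C(b_k+k^{-2})\big(\rho(z)+\rho(z')\big)\qquad\text{for all }z\in T_k,\ z'\in T_{k+1}.
\]
\end{lemma}

\begin{proof}
Both bounds
\begin{equation}\label{eq:typical}
\sum_{x\in B(0,2^{k+2})}\frac{\eps(x)}{1+|x-z|}\le Cb_k,\qquad
\sum_{x\in B(z,2k^2)}\eps(x)\le Ck^42^{-k}
\end{equation}
hold on average over the nodes $z$ of the annulus. By Markov's inequality, after multiplying $C$ by four, they hold simultaneously for at least half of these nodes. Let $T_k$ be the set of those nodes. For large $k$ we have $\eps<1$ on $T_k$, and so $\rho>0$ there.

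Let $z\in T_k$, $z'\in T_{k+1}$, $L=k^2$ and $g=\Phi_{H(z)}\circ H$. Since $|\nabla g|\le C\sqrt\eps$, the second bound in \eqref{eq:typical} shows that $|\mu_{z,L}(g)-g(z)|\le Ck^42^{-k/2}$. The same holds at $z'$. In Proposition~\ref{prop:painleve}, the nodes of $B(0,2^{k+2})$ contribute at most $Cb_k$, by \eqref{eq:W} and the first bound in \eqref{eq:typical}. Outside this ball $W(x)\le C2^k|x|^{-2}$, so the other nodes contribute at most $C\sum_{n>k}2^{k-n}b_n\le Cb_k$. As $g(z)=0$, we conclude that $|g(z')|\le C(b_k+k^{-2})$. The claim follows from the elementary inequality
\[
\frac{|\re h'-\re h|}{\re h'+\re h}\le|\Phi_h(h')| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
$(i)$ Suppose that the walk is transient. Translate the lattice so that some state $e_0$ ends at $0$, and add $0$ to $K$. The hypothesis still holds with $2c_*$ in place of $c_*$. The Green measure $\nu(e)=\sum_{n\ge1}P^n(e_0,e)$, where $P$ is the kernel of the walk, is finite and positive on all states. It satisfies \eqref{eq:rule} outside $K$. Define $s_\nu,j_\nu$ by \eqref{eq:sj}. Then $j_\nu$ has divergence $1$ at the origin and $0$ elsewhere.

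We cancel this source by adding a logarithm. Let $\zeta_{\mathrm l},\zeta_{\mathrm r}$ be the centers of the faces to the left and to the right of $(x,y)$, and put
\begin{equation}\label{eq:j0}
s_0(x,y)=\frac{\log|x+y|}{\sqrt3\,\pi\kappa}\ge0,\qquad
j_0(x,y)=\frac1{2\pi}\operatorname{Arg}\frac{\zeta_{\mathrm l}}{\zeta_{\mathrm r}} .
\end{equation}
The divergence of $j_0$ at $x$ is the winding number about $0$ of the hexagon of face centers around $x$. Hence $j_0$ is a unit flow out of the origin, and $(s,j)=(s_\nu+s_0,\ j_\nu-j_0)$ is a flux pair. Its density satisfies
\begin{equation}\label{eq:loglower}
\rho(x)\ge c\log|x|\qquad(x\ne0).
\end{equation}
For $y=x+a$, the two centers are $x+a/2\pm ia/(2\sqrt3)$. Expanding in $1/x$,
\[
j_0(x,x+a)=\frac{\re(a/x)}{2\sqrt3\,\pi}+O(|x|^{-2}),\qquad
\kappa s_0(x,x+a)=\frac{\log|2x|}{\sqrt3\,\pi}+\frac{\re(a/x)}{2\sqrt3\,\pi}+O(|x|^{-2}).
\]
Outside $K^+$ the residual of $(s_\nu,j_\nu)$ vanishes, so $(s,j)$ has $|R(x)|\le C|x|^{-2}$ and $Q(x)\le Cq(x)\rho(x)+C|x|^{-1}$. With \eqref{eq:loglower}, this gives $\eps_0(x)\le C(q(x)^2+|x|^{-2})$ there. By Lemma~\ref{lem:energy}, for all large $k$,
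\[
\sum_{x\in B(0,2^k)}\eps(x)\le C\big(k+|K\cap B(0,2^{k+3})|\big)\le Cc_*\frac{2^k}{k}.
\]
Apply Lemma~\ref{lem:slow} with $b_k=Cc_*/k$, and pick $z_k\in T_k$. For large $k$ we get $\rho(z_{k+1})\le(1+Cc_*/k)\rho(z_k)$, where $C$ does not depend on $c_*$. If $Cc_*\le1/2$, then $\rho(z_k)/\sqrt k$ is bounded. This contradicts \eqref{eq:loglower}.

$(ii)$ Suppose that the walk has an invariant probability measure, and consider its flux pair. Then $\sum_x\rho(x)<\infty$. By \eqref{eq:epssum}, Lemma~\ref{lem:slow} applies with $b_k=Cc_*$. If $c_*$ is small enough, it gives $\min_{T_{k+1}}\rho\ge\frac12\min_{T_k}\rho>0$ for all large $k$. Since $|T_k|\ge c4^k$, the sum of $\rho$ diverges, a contradiction.
\end{proof}

\section{Proof of transience with few missing edges}\label{sec:trans}

In this section $\beta\ne\gamma$. We first construct one pump and then distribute copies of it over the plane. The following lemma bounds the deviation of an invariant measure from balanced weights by the currents through the boundary.

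\begin{lemma}[Dissipation]\label{lem:dissipation}
Let $\nu$ be an invariant measure of node2vec on a graph with degrees at most six, and define $j$ by \eqref{eq:sj}. Let $\sigma\ge c$ be balanced at every node of a finite set $\Lambda$, and put $u(x,y)=\nu(x,y)/\sigma(xy)$. Let $\osc(y)$ be the difference between the largest and the smallest value of $u$ on the directed edges at $y$. Then
\[
\sum_{y\in\Lambda}\osc(y)^2\le C\sum_{\substack{(x,y):\\ x\notin\Lambda,\ y\in\Lambda}}j(x,y)\big(u(x,y)+u(y,x)\big).
\]
\end{lemma}

\begin{proof}
Fix $y\in\Lambda$ and write $p(z,x)=P((z,y),(y,x))\ge c$. By invariance and \eqref{eq:EDB},
\[
u(y,z)=\sum_xp(z,x)u(x,y),\qquad \sum_z\sigma(yz)p(z,x)=\sigma(xy).
\]
In particular, the extreme values of $u$ at $y$ are attained on incoming edges, and
\[
\sum_x\sigma(xy)\big(u(x,y)^2-u(y,x)^2\big)
=\sum_{z,x}\sigma(yz)p(z,x)\big(u(x,y)-u(y,z)\big)^2\ge c\osc(y)^2 .
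\]
The summand on the left equals $j(x,y)(u(x,y)+u(y,x))$. When we sum over $y\in\Lambda$, the edges inside $\Lambda$ cancel.
\end{proof}

\paragraph{The pump}
Let $\ell\ge2$, and let $\Gamma_n$ be as in Example~\ref{ex:hole}. Delete from $\T$ all edges with an endpoint in $\Gamma_0\cup\Gamma_1\cup\Gamma_2$. Then restore
\begin{enumerate}
\item[(a)] the spokes of $\Gamma_3$;
\item[(b)] the \emph{channel}, consisting of the path $-2,-1,\dots,\ell+2$ and a ratchet at $0$;
\item[(c)] for each node of $\Gamma_1$ that is still isolated, one edge to a non-real node of $\Gamma_2$.
\end{enumerate}
The resulting graph $G_\ell$ is connected and spanning. Its only triangle with a node inside $\Gamma_3$ is that of the ratchet. By Theorem~\ref{thm:general}, node2vec is recurrent on $G_\ell$. It therefore has a unique invariant measure $\nu_\ell$ with $\rho(0)=1$. The residual of $\nu_\ell$ vanishes outside the hexagon $\Lambda_\ell=\Gamma_0\cup\dots\cup\Gamma_3$, and we define the \emph{dipole} of the pump by
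\[
\dip=\sum_{x\in\Lambda_\ell}R(x).
\]

We will use the following \emph{convergence property} twice. Suppose that a sequence of graphs agrees with $G_\ell$ on larger and larger balls around $0$, and that each graph carries an invariant measure with $\rho(0)=1$. Then these measures converge pointwise to $\nu_\ell$. Indeed, they are locally bounded by \eqref{eq:local}. Every subsequential limit is invariant on $G_\ell$, because each invariance equation has finitely many terms, and so it equals $\nu_\ell$.

\begin{proposition}\label{prop:dipole}
If $\ell$ is large enough, then $\dip\ne0$.
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $\ell$. Let $y_-,y_+\in\Gamma_3$ be the nodes joined by spokes to $-2$ and $\ell+2$. They are neighbors of the corners $-3$ and $\ell+3$, respectively. Since $j$ is divergence free,
\[
J:=j(y_-,-2)=j(\ell+2,y_+).
\]
Moreover, $j$ vanishes on all other spokes and on the edges in (c), as each of these is the only edge leaving some finite set. Let $V_{\rm out}=\bigcup_{n\ge3}\Gamma_n$. On the edges that meet $V_{\rm out}$, use the weights $\sigma$ of Example~\ref{ex:hole}, and define $u$ and $\osc$ as in Lemma~\ref{lem:dissipation}. Let $u_\pm$ be the sum of the two values of $u$ on the spoke at $y_\pm$.

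\emph{Step (i): the oscillation is controlled by $J$.} We claim that
\begin{equation}\label{eq:E}
\E:=\sum_{y\in V_{\rm out}}\osc(y)^2\le CJ\,(u_+-u_-).
\end{equation}
To see this, place the pump in a large torus $\T/n\T$. There the inequality is Lemma~\ref{lem:dissipation}, applied to all nodes outside $\Gamma_0\cup\Gamma_1\cup\Gamma_2$. Letting $n\to\infty$, the convergence property and Fatou's lemma give \eqref{eq:E}.

Along any path in $V_{\rm out}$ from $y_-$ to $y_+$ we have $|u_+-u_-|\le2\sum_y\osc(y)$. For $3\le n<3+\sqrt\ell$, take the path that goes from $y_-$ to $-3$, along the real axis to $-n$, over the upper half of $\Gamma_n$, back along the real axis to $\ell+3$, and then to $y_+$. Choose $n$ uniformly. Apart from $O(\sqrt\ell)$ nodes, every node is visited with probability at most $\ell^{-1/2}$, and only $O(\ell^{3/2})$ nodes can be visited. The squared visiting probabilities thus sum to $O(\sqrt\ell)$. By Cauchy--Schwarz, $|u_+-u_-|\le C\ell^{1/4}\sqrt\E$. Since $\E$ is finite by \eqref{eq:E}, we obtain
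\begin{equation}\label{eq:ring}
\sqrt\E\le C|J|\,\ell^{1/4},\qquad
\Sigma:=\sum_{y\in\Gamma_3}\osc(y)\le C\sqrt{\ell\,\E}\le C|J|\,\ell^{3/4}.
\end{equation}

\emph{Step (ii): $J\neq0$.} Suppose that $J=0$. Then $\E=0$, so $\nu_\ell$ takes the same value on the spokes at $y_-$ and $y_+$. Now apply Lemma~\ref{lem:dissipation} to the nodes of the channel, with the weights of Example~\ref{ex:ratchet} continued to these two spokes. The right-hand side vanishes, so $\nu_\ell$ is proportional to those weights. Its values on the two spokes then have ratio $\tau\neq1$, a contradiction.

\emph{Step (iii): the dipole.} An edge $\{x,y\}$ inside $\Lambda_\ell$ contributes $2(y-x)j(x,y)$ to $\dip$. On the channel, $j$ is a flow of strength $J$ from $-2$ to $\ell+2$, so the channel contributes $2J(\ell+4)$. Every other nonzero $j$-term comes from an edge at some $y\in\Gamma_3$, where $|j|\le C\osc(y)$. These terms contribute $O(\Sigma)$.

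It remains to treat the $s$-terms on the edges $(y,y+a)$ that leave $\Lambda_\ell$. These edges have weight $1$. So $s(y,y+a)=2u_y+O(\osc(y))$, where $u_y$ is any one value of $u$ at $y$. Let $n_y$ be the sum of $\re a$ over the outward directions at $y$. The real part of the remaining contribution is $2\kappa\sum_{y\in\Gamma_3}n_yu_y+O(\Sigma)$. We have $n_y=0$ in the interior of the two horizontal sides, which leaves $14$ nodes. Also $\sum_yn_y=0$ by the symmetry of the hexagon, and any two of the values $u_y$ differ by at most $\Sigma$. Hence this contribution is $O(\Sigma)$ as well. By \eqref{eq:ring},
\[
\re\dip=2J(\ell+4)+O\big(|J|\,\ell^{3/4}\big),
\]
which is nonzero for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
Fix $\ell$ with $\dip\ne0$. It depends only on the weights, so constants may now depend on it. Let $A\ge1$ be a large number, to be chosen below. The constants $c,C$ do not depend on $A$, but the meaning of ``large $k$'' may. Put
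\[
m_k=\Big\lceil\sqrt{k2^k/A}\,\Big\rceil,\qquad
\mathcal P_k=\{p\in m_k\T:\ 1.2\cdot2^k\le|p|\le1.6\cdot2^k\}.
\]
For large $k$ we have $cA2^k/k\le|\mathcal P_k|\le CA2^k/k$. For each $p\in\mathcal P_k$, choose $a_p\in U$ such that
\begin{equation}\label{eq:outward}
\re\frac{a_p\dip}{p}\ge\frac{|\dip|}{2|p|}.
\end{equation}
Define $G$ by inserting the image of the pump under $x\mapsto p+a_px$, for all $p\in\mathcal P_k$ and all $k\ge k_0$. Here $k_0$ is so large that the bounds on $|\mathcal P_k|$ hold and the hexagons $p+a_p\Lambda_\ell$ are at mutual distance at least $10$. Then $G$ is connected and spanning, and $N_G(r)\le CAr/\log r$ for $r\ge2$.

Suppose that node2vec is recurrent on $G$. It then has a positive invariant measure $\nu$, and we consider its flux pair. We will show that $\nu$ grows at least like $\log^2|x|$, which forces transience.

Equip the right half-plane with the hyperbolic metric $|dh|/\re h$. Its distance $d_{\rm hyp}$ satisfies $|\Phi_h(h')|=\tanh(d_{\rm hyp}(h,h')/2)$. Neighbors $x,y$ in $\T$ are at bounded distance in $G$, so $\rho(y)\le C\rho(x)$ by \eqref{eq:local}. Since $|j|\le s$, we also have $Q\le C\rho$. Together with \eqref{eq:basic} and the definition of $\eps$, this gives
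\begin{equation}\label{eq:lip}
d_{\rm hyp}\big(H(x),H(y)\big)\le C\quad(x\sim y),\qquad Q\le C\sqrt\eps\,\rho .
\end{equation}

\emph{Step (i): a Harnack inequality.} Let $\Omega_k$ be the set of nodes with $2^{k-1}\le|x|\le2^{k+2}$. We claim that $H(\Omega_k)$ has hyperbolic diameter at most $C$ for large $k$.

For $z\in\Omega_k$ and $r\ge1$, \eqref{eq:epssum} gives
\begin{equation}\label{eq:spread}
\sum_{x\in B(z,r)}\eps(x)\le C\Big(1+\frac{Ar}{k}\min\{1,r2^{-k}\}\Big).
\end{equation}
Indeed, for $r\le2^{k-5}$ the ball $B(z,8r)$ meets at most $C(1+r^2/m_k^2)$ pumps. For larger $r$ it is contained in $B(0,Cr)$, and we use the bound on $N_G$.

Let $z,z'\in\Omega_k$ and $L_0\le L\le2^k$. In Proposition~\ref{prop:painleve}, use \eqref{eq:W} on $B(0,2^{k+3})$ and $W(x)\le C2^k|x|^{-2}$ outside this ball. Summing \eqref{eq:spread} over the radii $L,2L,4L,\dots$, we obtain
\[
|\mu_{z,L}(g)-\mu_{z',L}(g)|\le\frac CL+\frac{CA}{k}
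\qquad\text{for all }g=\Phi\circ H,\ \Phi\in\F .
\]
Fix $L$, independently of $A$, so that the right-hand side is at most $1/4$ for large $k$. By \eqref{eq:spread}, the average of $\sum_{x\in B(z',2L)}\eps(x)$ over $z'\in\Omega_k$ tends to zero. Since $|\nabla g|\le C\sqrt\eps$, for large $k$ we can choose $z'\in\Omega_k$ such that $|\mu_{z',L}(g)-g(z')|\le1/4$ for all $\Phi\in\F$.

Now let $z\in\Omega_k$ be arbitrary and take $\Phi=(\Phi_{H(z)})^n$. By \eqref{eq:lip}, we can choose $n$, depending only on $L$ and the weights, so that $|g|\le1/4$ on $B(z,L)$. It follows that $|g(z')|\le3/4$. This bounds $d_{\rm hyp}(H(z),H(z'))$ in terms of $n$ and proves the claim.

Set $M_k=\mu_{0,2^k}(\re H)$. We may add to $\psi$ a constant depending on $k$, and the claim then gives
\begin{equation}\label{eq:harnack}
cM_k\le\rho\le CM_k\quad\text{and}\quad|H|\le CM_k\qquad\text{on }\Omega_k .
\end{equation}

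\emph{Step (ii): the density grows.} Let $w=\varphi_{0,2^k}-\varphi_{0,2^{k+1}}$. This function is supported on $0.9\cdot2^k\le|x|\le2^{k+1}$ and satisfies $|\nabla w|\le C4^{-k}$. For large $k$, it equals $1/x$ on the hexagons $p+a_p\Lambda_\ell$ with $p\in\mathcal P_k$, and it vanishes on all other pumps. By \eqref{eq:delta} and \eqref{eq:harnack},
\[
\re\sum_xw\,\D H=-\re\sum_xH\,\D w=c_0(M_{k+1}-M_k)+O(2^{-k}M_k).
\]
By \eqref{eq:lip}, \eqref{eq:spread}, \eqref{eq:harnack} and Cauchy--Schwarz, for large $k$,
\[
\sum_xQ|\nabla w|\le C4^{-k}M_k\sum_{x\in\Omega_k}\sqrt{\eps(x)}\le C2^{-k/2}M_k .
\]
The residual vanishes outside the hexagons. On the hexagon at $p\in\mathcal P_k$, we have $|R|\le CM_k$ and $1/x=1/p+O(4^{-k})$. Lemma~\ref{lem:linear} therefore yields
\begin{equation}\label{eq:growth}
c_0(M_{k+1}-M_k)=\sum_{p\in\mathcal P_k}\re\Big(\frac1p\sum_{x\in p+a_p\Lambda_\ell}R(x)\Big)+O(2^{-k/2}M_k).
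\end{equation}
The distance from the pump at $p$ to all other pumps tends to infinity with $|p|$. Apply the convergence property to $\nu/\rho(p)$, pulled back by $x\mapsto p+a_px$. It gives
\[
\sum_{x\in p+a_p\Lambda_\ell}R(x)=\rho(p)\big(a_p\dip+o(1)\big)\qquad\text{as }|p|\to\infty .
\]
By \eqref{eq:outward} and \eqref{eq:harnack}, every summand in \eqref{eq:growth} is thus at least $c2^{-k}M_k$ for large $k$. Hence $M_{k+1}\ge(1+cA/k)M_k$ for large $k$. We now choose $A$ so that $cA\ge2$. Then $M_k/k^2$ is bounded away from zero. By \eqref{eq:harnack} and \eqref{eq:local}, there is $c'>0$, depending on $\nu$, such that
\begin{equation}\label{eq:big}
\nu(e)\ge c'\log^2(2+|x|)\qquad\text{for every directed edge $e$ of $G$ at $x$.}
\end{equation}

\emph{Step (iii): a flow of finite energy.} For each node $x$, fix a directed edge $e_x$ of $G$ that ends at $x$. For each edge $\{x,y\}$ of $\T$, join $e_x$ to $e_y$ by a path of bounded length in the network of Lemma~\ref{lem:GL}. Route the unit flow $j_0$ of \eqref{eq:j0} along these paths. Each edge of the network is used by a bounded number of paths, and $|j_0(x,y)|\le C/(1+|x|)$. By \eqref{eq:big}, the resulting unit flow has energy at most
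\[
\frac{C}{c'}\sum_x\frac1{(1+|x|)^2\log^2(2+|x|)}<\infty .
\]
Lemma~\ref{lem:GL} now contradicts the assumed recurrence. Therefore node2vec is transient on $G$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABSS} L. Avena, G. Bet, L. Schroeder and C. Stegehuis. node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681 (2026).

\bibitem{Gar} J. Garnett. \emph{Analytic Capacity and Measure}. Lecture Notes in Mathematics 297, Springer, 1972.

\bibitem{GL} A. Gaudilli\`ere and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields} 158 (2014).

\bibitem{GL16} A. Grover and J. Leskovec. node2vec: Scalable feature learning for networks. \emph{Proc. 22nd ACM SIGKDD Conference} (2016).

\bibitem{Her} J. Hermon. Reversibility of the non-backtracking random walk. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019). arXiv:1707.01601.

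\bibitem{KSW} C. Kenig, L. Silvestre and J.-N. Wang. On Landis' conjecture in the plane. \emph{Comm. Partial Differential Equations} 40 (2015).

\bibitem{Len} M. Lenci. Recurrence for persistent random walks in two dimensions. \emph{Stoch. Dyn.} 7 (2007). arXiv:math/0507411.

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MM} L. Meng and N. Masuda. Analysis of node2vec random walks on networks. \emph{Proc. R. Soc. A} 476 (2020). arXiv:2006.04904.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade. \emph{Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems}. Cambridge University Press, 2016.

\bibitem{Mos} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem{PS} D. Paulin and D. Sz\'asz. Locally perturbed random walks with unbounded jumps. \emph{J. Stat. Phys.} 141 (2010). arXiv:1009.3223.

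\bibitem{SS} L. Schroeder and C. Stegehuis. Stationary distribution of node2vec random walks on household models. arXiv:2502.19039 (2025).

\bibitem{ST} D. Sz\'asz and A. Telcs. Random walk in an inhomogeneous medium with local impurities. \emph{J. Stat. Phys.} 26 (1981).

\bibitem{Vek} I. N. Vekua. \emph{Generalized Analytic Functions}. Pergamon Press, 1962.

\end{thebibliography}

\noindent\emph{Note on the references.} The citation for Grover and Leskovec in Section~1 should read~\cite{GL16}.

\end{document}
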